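\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dw}{\,d\omega}

\begin{document}

\title{Exact $H_2$ Limits of Passive Mechanical Networks of Arbitrary Complexity for Inerter-Based Control of Undamped Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best $H_2$ performance that passive damper-spring-inerter networks can provide when their complexity is unrestricted. The plant is a controllable undamped structure driven by white noise, and each regulated output is a displacement or a velocity. The controller is a reciprocal passive network with any number of ports, levers being allowed if there are several. First, the optimal cost is shown to be the maximum of an explicit concave function of one symmetric matrix, whose size is the order of the plant. Then, for one port, the optimal response is obtained from the positive part of a rational function. Either passivity costs nothing compared with active linear control at that port, or no finite network is optimal. Finally, two standard problems are solved. The optimal ride comfort of a quarter-car suspension is determined by three elementary equations. The least normalized displacement variance of an undamped oscillator carrying a passive absorber of mass ratio $\mu$ is $3\pi/(5\sqrt{5\mu})$. In both problems, for all parameter values, no finite network attains the optimum, and the best controllers of order $N$ miss it by an amount of exact order $\sqrt N\exp(-\pi\sqrt{2N})$.
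\end{abstract}

\section{Introduction}

\emph{Passive network synthesis} asks which admittances can be built from passive elements, and how. A scalar rational function is the admittance of a network of resistors, inductors, and capacitors exactly when it is \emph{positive-real} \cite{Bru31,BD49}. The \emph{inerter} carries this theorem over to networks of dampers, springs, and inerters \cite{Smi02}. The design of a passive vibration controller is therefore an optimization over positive-real functions, followed by a realization step.

This optimization has mostly been carried out under a bound on complexity. Fixed suspension layouts were optimized numerically in \cite{SW04} and analytically in \cite{SS09}. Controllers of fixed order were treated in \cite{PS06}, networks with fixed numbers of elements in \cite{ZJN17}, and fixed absorber layouts in \cite{HC15}. Wang and Chen \cite{WC21} characterized the bicubic impedances realizable with five elements. In their quarter-car computations these networks gave better ride comfort than the optimized biquadratic controllers. A six-element study followed in \cite{WCL23}.

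Such comparisons leave three questions. How much more can be gained by adding elements? Is some finite network the best of all? If not, how quickly do finite networks approach the limit?

The closest earlier work is that of Scruggs \cite{Scr25}. For passive plants and output-strictly passive feedback, he showed that the $H_2$ problem is convex in the Youla parameter. That problem is infinite-dimensional, and its value is approached from both sides by a sequence of truncations. Pates \cite{Pat22} solved certain unconstrained $H_2$ problems for lossless networks analytically, with optimal controllers that are themselves passive. Constraints imposed by passivity on suspension responses were studied in \cite{SWa00}. For a different constraint, Megretski \cite{Meg94} showed that optimal mixed $H_2/H_\infty$ controllers have infinite order outside trivial cases.

This paper is concerned with the exact solution of the passive $H_2$ problem for undamped plants, a class that includes the quarter-car model of \cite{SW04,PS06,WC21}. The contributions are as follows.
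\begin{enumerate}
\item For any number of ports, the optimum over all reciprocal passive controllers equals the value of one finite-dimensional concave maximization, with no truncation (Theorem~\ref{th:multi}).
\item For one port, the solution is described by one polynomial. If it does not change sign, passivity costs nothing. If it does, no finite network is optimal (Theorem~\ref{th:one}). When the sign changes are simple zeros, their number fixes the exact rate of convergence in the controller order (Theorem~\ref{th:rate}).
\item The optimal passive quarter-car suspension for ride comfort and the optimal passive absorber for an undamped oscillator are found explicitly (Theorems~\ref{th:car} and~\ref{th:abs}). For the two numerical examples of \cite{WC21}, the largest possible further reduction of the ride comfort index lies between $7\%$ and $8\%$, and between $3\%$ and $4\%$.
\end{enumerate}

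The method is to describe a controller by the real part of the closed-loop resolvent. Passivity makes this real part nonnegative, and the plant fixes its integral. Reciprocity then turns the $H_2$ cost into an integral of its square, so that the problem separates in frequency. The first step is a form of Nevanlinna's parametrization for the truncated moment problem \cite{Akh65}, and is related to the state-covariance constraints of \cite{Geo02}. Positive parts as solutions of least-norm moment problems are known from \cite{GS86,BL91}. The rate estimates use ideas of Newman \cite{New64} and Ganelius \cite{Gan79}.

Throughout, the plant is undamped, the disturbances are white, and the outputs are displacements or velocities without frequency weighting.

\section{Problem Formulation}\label{sec:problem}

Consider an undamped structure of order $n$ with $m$ control ports,
\begin{equation}\label{eq:plant}
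\dot\xi=A\xi+Bu,\qquad y=B^T\xi,\qquad
A=\begin{bmatrix}0&F\\-F^T&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\B_2\end{bmatrix}.
\end{equation}
The first block of $\xi$ holds spring deflections and the second holds velocities, scaled so that $|\xi|^2/2$ is the stored energy. The vectors $u$ and $y$ are the port forces and relative velocities. It is assumed that $B$ has full column rank and that $(A,B)$ is controllable.

A controller is a symmetric real-rational admittance matrix $K(s)$, connected by $u=-K(s)y$. Its McMillan degree $\delta(K)$ is called its \emph{order}. Put
\[
X(s):=(sI-A+BK(s)B^T)^{-1}.
\]
The controller is \emph{stabilizing} if $X$ has no pole in $\Re s\ge0$. It is \emph{admissible} if it is also positive-real. Improper admissible controllers are allowed. Inversion preserves the McMillan degree, so $\delta(X)\le n+\delta(K)$, with equality if $K$ is proper. Hence a proper $K$ is stabilizing exactly when the closed-loop state matrix formed from a minimal realization of $K$ is stable.

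The symmetric positive-real matrices are the admittances of networks of dampers, springs, inerters, and levers \cite{AV73}. For $m=1$ no lever is needed \cite{BD49}.

The performance index is
\begin{equation}\label{eq:index}
J(K):=\sum_{i=1}^r\|T_i\|_2^2,\qquad T_i:=c_i^TXe_i,
\end{equation}
where $\|T\|_2^2=(2\pi)^{-1}\int|T(j\omega)|^2\dw$. Each of the nonzero real vectors $c_i,e_i$ is supported in one of the two blocks of $\xi$. Thus each output is a combination of deflections or a combination of velocities, and each disturbance is a force or a base velocity. Define
\[
J_N:=\inf\{J(K):K\text{ admissible},\ \delta(K)\le N\},\qquad J_*:=\inf_NJ_N .
\]
Let $J_{\rm act}$ be the infimum of $J$ over all proper stabilizing controllers, passive or not. The aim is to find $J_*$, to decide whether it is attained, and to estimate $J_N-J_*$.

\section{Notations and Preliminaries}

Integrals without limits are over $\R$, and $a_\pm:=\max\{\pm a,0\}$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Define
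\[
S:=\diag(-I,I),\qquad \Omega:=\begin{bmatrix}0&F\\F^T&0\end{bmatrix},\qquad
Y(s):=(sI-j\Omega+BK(s)B^T)^{-1}.
\]
Then $S\Omega S=-\Omega$, $SB=B$, and $Y=U^*XU$ with $U=\diag(-jI,I)$. The matrix $Y$ is complex symmetric, so its entrywise real part is its Hermitian part. The support condition on $c_i,e_i$ gives $T_i=\theta_ic_i^TYe_i$ for constants $\theta_i$ of modulus one.

Let the columns of $B_\perp$ be a basis of $(\ran B)^\perp$, and put
\[
\mathcal V(\omega):=\ker B_\perp^T(\omega I-\Omega),\qquad \mathcal V(\infty):=\ran B .
\]
This space consists of the plant motions at frequency $\omega$ that port forces can sustain. By controllability it has dimension $m$ for every $\omega$. Its orthogonal projector $P(\omega)$ is therefore rational and continuous on $\R\cup\{\infty\}$. Also $\mathcal V(-\omega)=S\mathcal V(\omega)$.

A \emph{density} is a real symmetric rational matrix function $M(\omega)$ without real poles such that
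\[
M(\omega)=O(\omega^{-2}),\qquad \ran M(\omega)\subset\mathcal V(\omega),\qquad M(-\omega)=SM(\omega)S .
\]
The cone of densities with $M(\omega)\succeq0$ for all $\omega$ is denoted by $\mathcal C$. For a matrix $M$, put $\gamma(M):=(c_i^TMe_i)_{i=1}^r$.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices commuting with $S$. For $\Lambda\in\mathcal S$ define
\begin{align}
f(M)&:=2\tr\Lambda M-|\gamma(M)|^2,\notag\\
\psi_\omega(\Lambda)&:=\sup\{f(M):M\succeq0,\ \ran M\subset\mathcal V(\omega)\}\in[0,\infty],\label{eq:psi}\\
D(\Lambda)&:=2\tr\Lambda-\int\psi_\omega(\Lambda)\dw .\label{eq:D}
\end{align}
In a basis of $\mathcal V(\omega)$, \eqref{eq:psi} is a concave quadratic maximization over $m\times m$ positive semidefinite matrices.

\section{Main Results}

\subsection{Basic Lemmas}

The following two lemmas (Lemmas~\ref{lem:forward} and~\ref{lem:converse}) replace controllers by densities.

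\begin{lemma}\label{lem:forward}
Let $K$ be admissible, or proper and stabilizing. Then $M_K(\omega):=\pi^{-1}\Re Y(j\omega)$ is a density, and
\begin{equation}\label{eq:local}
J(K)=\pi\int|\gamma(M_K)|^2\dw,\qquad \int M_K\dw=I-\Delta,
\end{equation}
where $\Delta\succeq0$ and $\ran\Delta\subset\ran B$. If $K$ is proper, then $\Delta=0$. If $K$ is admissible, then $M_K\in\mathcal C$.
\end{lemma}

\begin{proof}
At the points $s=j\omega$ where $K$ is finite,
\begin{equation}\label{eq:MK}
\pi M_K=YB(\Re K)B^TY^*,\qquad j(\omega I-\Omega)YB=B(I-KB^TYB).
\end{equation}
These identities give the range condition, and the sign of $M_K$ for admissible $K$. Both extend to all $\omega$ by continuity. The relation $\overline{Y(s)}=SY(\bar s)S$ gives $M_K(-\omega)=SM_K(\omega)S$.

Write $K=sK_\infty+O(1)$ at infinity, where $K_\infty\succeq0$. Then
\[
Y=s^{-1}(I+BK_\infty B^T)^{-1}+O(s^{-2}).
\]
So $M_K=O(\omega^{-2})$, and Cauchy's formula gives
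\begin{equation}\label{eq:cauchy}
Y(s)=\int\frac{M_K(\omega)}{s-j\omega}\dw,\qquad\Re s>0 .
\end{equation}
Letting $s\to+\infty$ in $sY(s)$ proves the second formula in \eqref{eq:local}, with $\Delta=I-(I+BK_\infty B^T)^{-1}$.

Finally, $t:=c_i^TYe_i$ is stable and strictly proper, so $\int t(j\omega)^2\dw=0$. Hence $\int|t|^2\dw=2\int(\Re t)^2\dw$. Since $\Re t=\pi c_i^TM_Ke_i$, the first formula follows.
\end{proof}

\begin{lemma}\label{lem:converse}
Every density $M$ with $\int M\dw=I$ equals $M_K$ for a proper stabilizing controller $K$. If $M\in\mathcal C$, then $K$ is admissible.
\end{lemma}

\begin{proof}
Define $Y$ by \eqref{eq:cauchy} with $M$ in place of $M_K$. It is rational, symmetric, and stable. Moreover, $\Re Y(j\omega)=\pi M(\omega)$ and $Y=s^{-1}I+O(s^{-2})$. The range condition gives
\[
B_\perp^T(sI-j\Omega)Y(s)=B_\perp^T\int\frac{(s-j\omega)I+j(\omega I-\Omega)}{s-j\omega}M\dw=B_\perp^T .
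\]
So the symmetric proper matrix $Y^{-1}-sI+j\Omega$ is annihilated by $B_\perp^T$. It therefore equals $BKB^T$ for a symmetric proper $K$. The parity of $M$ gives $\overline{Y(s)}=SY(\bar s)S$, so $K$ is real-rational.

Suppose that $M\succeq0$ and $\Re s>0$, and put $\phi(\omega)=(s-j\omega)^{-1}$. Expanding $\int(\phi I-Y)^*M(\phi I-Y)\dw\succeq0$ gives $\int|\phi|^2M\dw\succeq Y^*Y$. Hence
\[
\Re Y(s)=(\Re s)\int|\phi|^2M\dw\succeq(\Re s)Y^*Y .
\]
The middle term is positive definite, so $Y(s)$ is invertible and $\Re Y(s)^{-1}\succeq(\Re s)I$. This is the inequality $\Re K(s)\succeq0$.
\end{proof}

The next lemma shows that rational densities lose nothing against optimization at each frequency separately.

\begin{lemma}\label{lem:swap}
For every $\Lambda\in\mathcal S$, one has $\sup_{M\in\mathcal C}\int f(M(\omega))\dw=\int\psi_\omega(\Lambda)\dw$.
\end{lemma}

\begin{proof}
Only the inequality $\ge$ needs proof. For $\epsilon>0$ and $\omega\in\R\cup\{\infty\}$, let $W_\epsilon(\omega)$ maximize
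\[
2\tr\Lambda W-(1+\omega^2)^{-1}|\gamma(W)|^2-\epsilon\tr W^2
\]
over all $W\succeq0$ with $W=P(\omega)WP(\omega)$. The objective is strongly concave, and the data are continuous in $\omega$. So $W_\epsilon$ is unique and continuous, and $W_\epsilon(-\omega)=SW_\epsilon(\omega)S$.

Let $\psi^\epsilon_\omega$ be the maximum value divided by $1+\omega^2$, and put $M_\epsilon:=W_\epsilon/(1+\omega^2)$. Then $f(M_\epsilon)\ge\psi_\omega^\epsilon\ge0$, and $\psi^\epsilon_\omega$ increases to $\psi_\omega$ as $\epsilon$ decreases to zero.

By the Weierstrass theorem in the variable $2\arctan\omega$, the function $W_\epsilon^{1/2}$ is a uniform limit of real symmetric rational matrices $R$ without poles on $\R\cup\{\infty\}$. Put $M=PR^2P/(1+\omega^2)$ and replace it by $(M(\omega)+SM(-\omega)S)/2$. This gives members of $\mathcal C$ for which $\int f(M)\dw$ tends to $\int f(M_\epsilon)\dw$. Monotone convergence completes the proof.
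\end{proof}

\subsection{The Optimum for Any Number of Ports}

Combining Lemmas~\ref{lem:forward}--\ref{lem:swap} gives the main theorem.

\begin{theorem}\label{th:multi}
Consider the plant \eqref{eq:plant} and the index \eqref{eq:index}, under the assumptions of Section~\ref{sec:problem}.
\begin{enumerate}
\item The function $D$ is concave and attains its maximum, and
\[
J_*=\pi\max_{\Lambda\in\mathcal S}D(\Lambda).
\]
The value $J_*$ is unchanged if only proper controllers are used.
\item Let $\Lambda$ be a maximizer. For almost every $\omega$, the vector $\gamma(M)$ has the same limit $g(\omega)$ along all maximizing sequences in \eqref{eq:psi}. The function $g$ is piecewise algebraic and square integrable. With
\[
T_{i*}(s):=\theta_i\int\frac{g_i(\omega)}{s-j\omega}\dw,
\]
every admissible controller satisfies $J(K)\ge J_*+\sum_i\|T_i-T_{i*}\|_2^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
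The function $\psi_\omega$ is a supremum of affine functions of $\Lambda$, so $D$ is concave.

\emph{Lower bound.} Suppose that $D(\Lambda)$ is finite. Then $v^T\Lambda v\le0$ for all $v\in\ran B$. Otherwise the choice $M=tP(\omega)vv^TP(\omega)$, with a small fixed $t>0$, would bound $\psi_\omega$ away from zero for large $\omega$. Hence $\tr\Lambda\Delta\le0$ in Lemma~\ref{lem:forward}. For every admissible $K$, \eqref{eq:local} now gives
\begin{equation}\label{eq:weak}
\frac{J(K)}\pi=2\tr\Lambda(I-\Delta)-\int f(M_K)\dw\ge D(\Lambda)+\int\bigl(\psi_\omega-f(M_K)\bigr)\dw .
\end{equation}
In particular $J_*\ge\pi D(\Lambda)$.

\emph{Equality.} Let $\mathcal Q\subset\mathcal S$ be the convex cone of integrals of members of $\mathcal C$. On $\mathcal Q$ define the finite convex function
\[
V(Q):=\inf\Bigl\{\int|\gamma(M)|^2\dw:M\in\mathcal C,\ \int M\dw=Q\Bigr\}.
\]
By Lemma~\ref{lem:converse}, $\pi V(I)$ is the infimum of $J$ over proper admissible controllers.

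The controller $K=I$ is admissible by controllability. By \eqref{eq:MK}, its density $M_0$ has rank $m$ everywhere, and $(1+\omega^2)M_0\to BB^T/\pi$ at infinity. Therefore $M_0\succeq cP/(1+\omega^2)$ for some $c>0$. It follows that $M_0+tM\in\mathcal C$ for every density $M$ and all sufficiently small $|t|$. So $I$ is a relative interior point of $\mathcal Q$.

A convex function has a subgradient at such a point \cite[Theorem~23.4]{Roc70}. Thus there is $\Lambda\in\mathcal S$ with
\[
\int|\gamma(M)|^2\dw\ge V(I)+2\tr\Lambda\Bigl(\int M\dw-I\Bigr)\qquad\text{for all }M\in\mathcal C .
\]
By Lemma~\ref{lem:swap}, this says that $V(I)\le D(\Lambda)$. Since $\pi D(\Lambda)\le J_*\le\pi V(I)$, Part~1 follows.

\emph{The optimal responses.} For a maximizer, $\psi_\omega$ is finite almost everywhere. Fix such an $\omega$. For feasible $M,M'$ in \eqref{eq:psi} and $0<t<1$,
\[
\psi_\omega\ge f(tM+(1-t)M')=tf(M)+(1-t)f(M')+t(1-t)|\gamma(M)-\gamma(M')|^2 .
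\]
Taking $t=1/2$ shows that the limit $g(\omega)$ exists. Next let $M'$ run through a maximizing sequence, divide by $t$, and let $t\to0$. This gives
\[
\psi_\omega-f(M)\ge|\gamma(M)-g(\omega)|^2 .
\]
Insert this in \eqref{eq:weak}. The integral $\pi\int|\gamma(M_K)-g|^2\dw$ is then finite, and it equals $\sum_i\|T_i-T_{i*}\|_2^2$. Finally, $g$ is semialgebraic by the Tarski--Seidenberg theorem, so it is piecewise algebraic.
\end{proof}

Every choice of $\Lambda$ thus certifies a lower bound for all passive networks at once, and the best such bound is exact.

\subsection{The Optimal One-Port Controller}

Let $m=1$, and put $x:=\omega^2$. The line $\mathcal V(\omega)$ is spanned by $h(\omega):=\operatorname{adj}(\omega I-\Omega)B$, or by any fixed nonzero real multiple of this vector. By controllability, the entries of $h$ are a basis of the polynomials in $\omega$ of degree less than $n$. Also $h(-\omega)=(-1)^{n-1}Sh(\omega)$.

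The densities are therefore the matrices $\sigma hh^T$, where $\sigma$ is rational in $x$, has no pole on $[0,\infty)$, and is $O(x^{-n})$. Write $M_K=\sigma_Khh^T$, and let $\sigma_0>0$ correspond to $K=1$. The vector $h$ has no complex zero. The poles of $M_K$ are those of $Y(j\omega)$ together with their conjugates. So the degree of $\sigma_K$ in $x$ satisfies
\begin{equation}\label{eq:degree}
\deg\sigma_K=\delta(X)\le n+\delta(K),\qquad\text{with equality for proper }K .
\end{equation}

Let $\mathcal P$ be the space of real polynomials in $x$ of degree at most $n-1$. It consists of the functions $h^T\Lambda h$ with $\Lambda\in\mathcal S$. Define
\[
L(\eta):=\int\eta\sigma_0\dw\quad(\eta\in\mathcal P),\qquad w:=\sum_i(c_i^Th)^2(e_i^Th)^2 .
\]
Then $L(h^T\Lambda h)=\tr\Lambda$, and $w$ is a nonzero polynomial in $x$ of degree at most $2n-2$. With $\lambda=h^T\Lambda h$, formulas \eqref{eq:local} and \eqref{eq:D} become
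\begin{equation}\label{eq:D1}
J(K)=\pi\int w\sigma_K^2\dw,\qquad D(\lambda)=2L(\lambda)-\int\frac{\lambda_+^2}{w}\dw .
\end{equation}

Let $Z$ consist of the zeros of $w$ in $[0,\infty)$ and the point $\infty$. For $\eta\in\mathcal P$, let $\eta(\infty)$ denote the coefficient of $x^{n-1}$. A \emph{relaxed design} is a function $\sigma(x)\ge0$, together with masses $p_z\ge0$ for $z\in Z$, such that
\begin{equation}\label{eq:relaxed}
L(\eta)=\int\eta\sigma\dw+\sum_{z\in Z}p_z\eta(z)\qquad\text{for all }\eta\in\mathcal P,
\end{equation}
the integrals being absolutely convergent. By Lemma~\ref{lem:forward}, every admissible $K$ gives a relaxed design. Its only possible mass is at $\infty$, and that mass is zero if $K$ is proper. The following lemma shows that masses on $Z$ can be imitated at no cost with boundedly many additional states.

\begin{lemma}\label{lem:atoms}
There is a constant $N_0$, depending only on the plant and the index, with the following property. If $(\sigma,p)$ is a relaxed design and $\sigma$ is rational of degree $d$, then $J_{d+N_0}\le\pi\int w\sigma^2\dw$.
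\end{lemma}

\begin{proof}
See Appendix~\ref{app:atoms}.
\end{proof}

\begin{theorem}\label{th:one}
Let $m=1$, under the assumptions of Section~\ref{sec:problem}.
\begin{enumerate}
\item The function $D$ in \eqref{eq:D1} has a unique maximizer $\lambda\in\mathcal P$. It is the only member of $\mathcal P$ for which
\[
\sigma_*:=\lambda_+/w
\]
forms a relaxed design with masses satisfying $p_z\lambda(z)=0$ for all $z\in Z$. One has $J_*=\pi L(\lambda)=\pi\int w\sigma_*^2\dw$ and $g_i=(c_i^Th)(e_i^Th)\sigma_*$. Every relaxed design satisfies $\pi\int w\sigma^2\dw\ge J_*$.
\item If $\lambda$ does not change sign on $(0,\infty)$, then $J_N=J_*=J_{\rm act}$ for all large $N$.
\item If $\lambda$ changes sign on $(0,\infty)$, then $J(K)>J_*>J_{\rm act}$ for every admissible $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} If $D(\lambda)$ is finite, then $\lambda(z)\le0$ for all $z\in Z$, since otherwise $\lambda_+^2/w$ is not integrable near $z$. For such a $\lambda$ and any relaxed design, expanding the square gives
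\begin{equation}\label{eq:gap}
\int w\sigma^2\dw-D(\lambda)=\int w\Bigl(\sigma-\frac{\lambda_+}w\Bigr)^2\dw+2\int\lambda_-\sigma\dw-2\sum_zp_z\lambda(z).
\end{equation}
Each of the three contributions on the right is nonnegative. By Theorem~\ref{th:multi}, every relaxed design therefore satisfies $\pi\int w\sigma^2\dw\ge J_*$. If $\lambda$ has the property in Part~1, then $D(\lambda)=L(\lambda)=\int w\sigma_*^2\dw\ge J_*/\pi$. So $\lambda$ is a maximizer.

Conversely, let $\lambda$ be a maximizer. Let $\sigma_k$ be the densities of proper admissible controllers whose costs tend to $J_*$. By \eqref{eq:gap},
\begin{equation}\label{eq:conv}
\int w(\sigma_k-\sigma_*)^2\dw\to0,\qquad\int\lambda_-\sigma_k\dw\to0 .
\end{equation}
Regard $(1+x)^{n-1}\sigma_k\dw$ as measures on the compact interval $0\le x\le\infty$. They all have the same total mass, so a subsequence converges weakly. By the first limit in \eqref{eq:conv}, the limiting measure is $(1+x)^{n-1}\sigma_*\dw$ plus masses on $Z$. Testing against $\eta/(1+x)^{n-1}$ gives \eqref{eq:relaxed}. Testing against $\lambda_-/(1+x)^{n-1}$ gives $p_z\lambda(z)=0$.

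The sequence $\sigma_k$ determines $\lambda_+$. This determines $\lambda$ unless $\lambda\le0$ on $[0,\infty)$. In that case $2L(\lambda)=D(\lambda)\ge D(0)=0$, which forces $\lambda=0$. Thus the maximizer is unique. The formula for $g_i$ follows by solving the scalar problem \eqref{eq:psi}.

\emph{Part 2.} By the preceding paragraph, $\lambda\ge0$. So $\sigma_*$ is rational, and Lemma~\ref{lem:atoms} gives $J_N=J_*$ for large $N$. Identity \eqref{eq:gap} also holds, with $p=0$, for the signed density of any proper stabilizing controller. As $\lambda_-=0$, it gives $J_{\rm act}\ge J_*$. The reverse inequality follows from Theorem~\ref{th:multi}.

\emph{Part 3.} Now $\sigma_*$ vanishes on an interval but not identically, so it is not rational. By \eqref{eq:gap}, $J(K)>J_*$ for every admissible $K$.

Moreover $\lambda_-\notin\mathcal P$. As $\phi hh^T$ ranges over the densities, the functions $(1+x)^n\phi$ are dense in $C[0,\infty]$. Hence there is such a $\phi$ with $\int\eta\phi\dw=0$ for all $\eta\in\mathcal P$ and $\int\lambda_-\phi\dw<0$. By Lemma~\ref{lem:converse}, $\sigma_k+t\phi$ comes from a proper stabilizing controller. By \eqref{eq:gap} and \eqref{eq:conv}, its cost tends to
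\[
J_*+\pi t^2\int w\phi^2\dw+2\pi t\int\lambda_-\phi\dw .
\]
This is less than $J_*$ for small $t>0$.
\end{proof}

\subsection{Approach to the Optimum by Finite Networks}

In the case of Part~3, the optimum dissipates energy only in finitely many frequency bands. The number of band edges controls the cost of a finite order.

\begin{theorem}\label{th:rate}
Let $m=1$. Suppose that the polynomial $\lambda$ of Theorem~\ref{th:one} changes sign at exactly $\kappa\ge1$ points of $(0,\infty)$, and that these are simple zeros. Then, as $N\to\infty$,
\[
J_N-J_*\asymp\sqrt N\exp\bigl(-2\pi\sqrt{N/\kappa}\bigr),
\]
where the constants depend on the plant and the index.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}\label{rem:count}
Any realization of $K$ has at least $\delta(K)$ springs and inerters, and this number suffices when levers are allowed \cite{Bru31,AV73}. Under the assumptions of Theorem~\ref{th:rate}, the least number of springs and inerters giving $J\le J_*+\epsilon$ with levers is therefore
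\[
(1+o(1))\,\frac{\kappa}{4\pi^2}\log^2\frac1\epsilon\qquad(\epsilon\to0).
\]
For networks without levers, this count is claimed only as a lower bound.
\end{remark}

\section{Optimal Designs for Inerter-Based Control Systems and Numerical Examples}

\subsection{The Quarter-Car Suspension}

Consider the model of \cite{SW04,WC21}. It has sprung mass $m_s$, unsprung mass $m_u$, tyre stiffness $k_t$, and a static spring $k_s$ in parallel with the controller $K$. The body, wheel, and road displacements are $z_s$, $z_u$, and $z_r$. Let $T$ be the transfer function from $z_r$ to $\dot z_s$, and take $J=\|T\|_2^2$. The ride comfort index is then $2\pi\sqrt{V_0\kappa_rJ}$, where $V_0$ is the speed and $\kappa_r$ is the road roughness. Put
\[
\bar m:=m_s+m_u,\qquad x_w:=\frac{k_t}{m_u},\qquad \frac1{\omega_0^2}:=\frac{m_s}{k_s}+\frac{\bar m}{k_t}.
\]

\begin{theorem}\label{th:car}
Let $m_s,m_u,k_s,k_t$ be any positive numbers. There is a unique triple $c>0$, $0<a<b<\sqrt{x_w}$ for which the function
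\[
\rho_*(\omega):=c\,\frac{(\omega^2-a^2)(b^2-\omega^2)}{\omega^4(x_w-\omega^2)}
\]
satisfies
\begin{equation}\label{eq:three}
\frac2\pi\int_a^b\frac{\rho_*}{\omega^4}\dw=\frac1{\omega_0^2},\quad
\frac2\pi\int_a^b\frac{\rho_*}{\omega^2}\dw=1,\quad
\frac2\pi\int_a^b\frac{\rho_*}{x_w-\omega^2}\dw=\frac{m_u}{m_s}.
\end{equation}
The optimal cost and the optimal response are
\begin{equation}\label{eq:carJ}
J_*=\frac2\pi\int_a^b\rho_*^2\dw\ \ge\ \frac{15\pi}7\Bigl(\frac37\Bigr)^{3/2}\omega_0^3,\qquad
T_*(s)=\frac2\pi\int_a^b\frac{s\,\rho_*(\omega)}{s^2+\omega^2}\dw .
\end{equation}
No admissible controller attains $J_*$, and $J_N-J_*\asymp\sqrt N\exp(-\pi\sqrt{2N})$.
\end{theorem}

\begin{proof}
Take $\xi=(\sqrt{k_s}(z_s-z_u),\sqrt{k_t}z_u,\sqrt{m_s}\dot z_s,\sqrt{m_u}\dot z_u)^T$. The model has the form \eqref{eq:plant} with $n=4$ and $B_2=(m_s^{-1/2},-m_u^{-1/2})^T$. One may take
\[
h=\bigl(\sqrt{k_s}(k_t-\bar mx),\ \sqrt{k_t}\,m_sx,\ \sqrt{m_s}\,\omega(k_t-m_ux),\ \sqrt{m_u}\,m_s\omega x\bigr)^T .
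\]
Its entries are linearly independent, which confirms controllability. The road acts on the wheel through the force $k_tz_r$. With $k_0:=k_tm_sm_u$, this gives
\[
\Re T(j\omega)=\pi k_0x^2(x_w-x)\sigma_K,\qquad w=k_0^2x^4(x_w-x)^2,\qquad Z=\{0,x_w,\infty\}.
\]
The equation $L(hh^T)=I$ for the diagonal blocks yields
\[
L(x^2)=\frac1{k_tm_s^2},\quad L(x^3)=x_wL(x^2),\quad k_tL(x)=\bar mL(x^2),\quad k_t^2L(1)=\frac1{k_s}+\bar m^2L(x^2).
\]
Equivalently,
\begin{equation}\label{eq:carL}
\begin{aligned}
k_0L(x_w-x)&=\omega_0^{-2},&\qquad k_0L(x(x_w-x))&=1,\\
k_0L(x^2)&=m_u/m_s,& L(x^2(x_w-x))&=0 .
\end{aligned}
\end{equation}

Let $\lambda$ be the maximizer, whose degree is at most three. The polynomial $x(x_w-x)$ vanishes on $Z$. So \eqref{eq:relaxed} and \eqref{eq:carL} show that $\lambda$ is positive somewhere in $(0,x_w)$. Since $x^4$ divides $w$ and $\lambda_+/w$ is integrable, $\lambda$ is negative just to the right of $0$.

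Recall that $\lambda(x_w)\le0$ and $\lambda(\infty)\le0$. A simple zero at $x_w$ would make $\lambda_+/w$ nonintegrable. A double zero there, together with the sign change already found, would give $\lambda(\infty)>0$. Hence $\lambda(x_w)<0$, and $\lambda$ changes sign in $(0,x_w)$ at exactly two simple zeros $a^2<b^2$. A further zero beyond $x_w$ would again give $\lambda(\infty)>0$. So $\sigma_*$ is supported in $a^2\le x\le b^2$.

Now put $\eta=x^2(x_w-x)$ in \eqref{eq:relaxed}. This gives $p_\infty=\int\eta\sigma_*\dw>0$, and therefore $\lambda(\infty)=0$. Thus $\lambda$ is a positive multiple of $(x-a^2)(b^2-x)$, and $p_0=p_{x_w}=0$. On $[a,b]$, the function $\pi k_0x^2(x_w-x)\sigma_*$ has the form of $\rho_*$. The first three equations in \eqref{eq:carL} become \eqref{eq:three}.

Conversely, any solution of \eqref{eq:three} gives a relaxed design with a mass only at $\infty$, and a polynomial $\lambda$ with $\lambda(\infty)=0$. Theorem~\ref{th:one} then gives uniqueness, the two formulas in \eqref{eq:carJ}, and nonattainment. Theorem~\ref{th:rate} applies with $\kappa=2$.

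For the inequality, put $a_0^2=3\omega_0^2/7$ and $q=(\omega^2-a_0^2)/\omega^4$. By \eqref{eq:three}, $\frac2\pi\int_a^b\rho_*q\dw=4/7$. Also $\int_0^\infty q_+^2\dw=8/(105a_0^3)$. Since $\rho_*\ge0$, the Cauchy--Schwarz inequality gives $J_*\ge15\pi a_0^3/7$.
\end{proof}

All the integrals in Theorem~\ref{th:car} are elementary. Solving the equations of motion for the controller shows that every minimizing sequence of admittances converges, in $\Re s>0$, to the irrational function
\[
K_*(s)=\frac{m_ss(m_us^2+k_t)T_*(s)}{k_ts-(\bar ms^2+k_t)T_*(s)}-\frac{k_s}s .
\]

\begin{remark}
Nonattainment persists when any positive multiple of the squared tyre grip index is added to $J$. That index is the norm from $\dot z_r$ to $k_t(z_u-z_r)$. Its two vectors are multiples of the second coordinate vector, so it adds a multiple of $x^4$ to $w$. As in the proof above, $\lambda$ is then negative near $0$ and positive somewhere. Part~3 of Theorem~\ref{th:one} applies.
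\end{remark}

\begin{example}
Take the data of \cite{WC21}: $m_s=250$~kg, $m_u=35$~kg, $k_t=150$~kN/m, $V_0=25$~m/s, and $\kappa_r=5\times10^{-7}$~m/cycle. A lower bound for $J_*$ is given by \eqref{eq:carJ}.

For an upper bound, use $\rho=c(\omega^2-a^2)/\omega^4$ on $[a,a/t]$ in place of $\rho_*$. Put
\[
q_1=\frac2{15}-\frac{t^3}3+\frac{t^5}5,\qquad q_2=\frac2{35}-\frac{t^5}5+\frac{t^7}7 .
\]
The first two equations in \eqref{eq:three} fix $c$ and give $a^2=\omega_0^2q_2/q_1$. Suppose that $a/t<\sqrt{x_w}$ and that the third left-hand side is at most $m_u/m_s=0.14$. Then masses at $x_w$ and $\infty$ complete a relaxed design, and
\[
J_*\le\frac{\pi a^3(q_1-q_2)}{2q_1^2}.
\]
Choose $t=0.1$ for $k_s=25$~kN/m and $t=0.14$ for $k_s=70$~kN/m. Then $a/t\approx60.1$ and $63.4$, while $\sqrt{x_w}\approx65.5$. The third left-hand side is below $0.05$ and $0.12$, respectively. The resulting values of the ride comfort index are as follows, the two middle columns being quoted from \cite{WC21}.
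\begin{center}
\begin{tabular}{cccc}
\hline
$k_s$ (kN/m)&biquadratic&five elements&limit over all passive networks\\
\hline
25&1.0144&0.9182&between 0.847 and 0.850\\
70&1.6498&1.579&between 1.517 and 1.527\\
\hline
\end{tabular}
\end{center}
\end{example}

\subsection{The Dynamic Vibration Absorber}

Consider an undamped oscillator of unit mass and unit stiffness, with displacement $z_1$. An absorber of mass $\mu$, with displacement $z_2$, is attached to it only through a passive network $K$. Let $J$ be the squared $H_2$ norm from a force on the oscillator to $z_1$.

\begin{theorem}\label{th:abs}
For every $\mu>0$,
\[
J_*=\frac{3\pi}{5\sqrt{5\mu}} .
\]
No admissible controller attains this value, and $J_N-J_*\asymp\sqrt N\exp(-\pi\sqrt{2N})$.
\end{theorem}

\begin{proof}
Take $\xi=(z_1,\dot z_1,\sqrt\mu\,\dot z_2)^T$. Then $h=(\omega,x,(1-x)/\sqrt\mu)^T$ and $w=x^3$. The equation $L(hh^T)=I$ gives $L(1)=1+\mu$ and $L(x)=L(x^2)=1$.

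Define $0<a<b$ by $ab=1$ and $b-a=\sqrt{5\mu}$, and put
\[
\lambda=\frac3{4(5\mu)^{3/2}}(x-a^2)(b^2-x),\qquad I_k=\int_a^b\frac{(x-a^2)(b^2-x)}{x^k}\dw .
\]
Direct integration gives $I_1=\frac23(b-a)^3$ and $I_0=\frac2{15}(b-a)^3(a^2+3+b^2)=(1+\mu)I_1$. The substitution $\omega\mapsto1/\omega$ gives $I_2=I_1$ and $I_3=I_0$. Hence $\lambda_+/w$ is a relaxed design without masses. By Theorem~\ref{th:one},
\[
J_*=\pi L(\lambda)=\frac{3\pi}{4(5\mu)^{3/2}}\bigl(a^2+b^2-2-\mu\bigr)=\frac{3\pi}{5\sqrt{5\mu}} .
\]
The other assertions follow from Theorems~\ref{th:one} and~\ref{th:rate} with $\kappa=2$.
\end{proof}

The best spring-damper absorber has $J=\sqrt{(4+3\mu)/(4\mu(1+\mu))}$ \cite{War82}. As $\mu\to0$, the largest possible reduction of this variance by any passive network tends to $1-3\pi/(5\sqrt5)\approx15.7\%$. For comparison, \cite{HC15} reports $H_2$ improvements of more than $10\%$ with particular inerter layouts. Continuous distributions of absorbers were analysed asymptotically in \cite{IX94}.

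\section{Conclusion}

This paper has solved the white-noise $H_2$ problem, with displacement and velocity outputs, for controllable undamped structures and reciprocal passive controllers of unrestricted order. The optimum is the value of a finite-dimensional concave maximization for any number of ports. For one port, the sign pattern of a single polynomial separates the problems in which passivity is free from those in which no finite network is optimal. The quarter-car ride comfort problem and the absorber problem always belong to the second class, and their limits have been given explicitly. These limits provide absolute benchmarks for restricted-complexity designs. Damped plants, frequency weights, and the exact element count without levers are not treated here.

\appendix

\section{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}

Since $\sigma$ is rational and the integrals in \eqref{eq:relaxed} converge, $\sigma hh^T$ is a density. Put $\vartheta=\arctan\omega$, so that $d\vartheta=d\omega/(1+x)$. Define
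\[
\rho_0=\frac x{1+x},\qquad\rho_\infty=\frac1{1+x},\qquad\rho_z=\Bigl(\frac{x-z}{1+x}\Bigr)^2\quad(0<z<\infty).
\]
As a function of $\vartheta$, each $\rho_z$ has double zeros at the points corresponding to $z$ and no other zeros. For $z\in Z$ one has $w(1+x)^{1-2n}\le C\rho_z$. Put
\[
\beta_z=\frac{k_z\,\epsilon}{(1+x)^n(\epsilon^2+\rho_z)} .
\]
Near the zeros of $\rho_z$, the factor $\epsilon/(\epsilon^2+\rho_z)$ behaves as a Poisson kernel in $\vartheta$. So, for a suitable constant $k_z>0$, one has $\int\eta\beta_z\dw\to\eta(z)$ for every $\eta\in\mathcal P$ as $\epsilon\to0$. Moreover,
\[
\int w\beta_z^2\dw\le C\int_{-\pi/2}^{\pi/2}\frac{\epsilon^2\rho_z}{(\epsilon^2+\rho_z)^2}\,d\vartheta=O(\epsilon).
\]

Fix $0<t<1$ and consider
\[
\tilde\sigma=(1-t)\Bigl(\sigma+\sum_zp_z\beta_z\Bigr)+\Bigl(t+\frac{\eta_\epsilon}{(1+x)^{n-1}}\Bigr)\sigma_0 .
\]
The form $\int\eta\eta'(1+x)^{1-n}\sigma_0\dw$ is positive definite on $\mathcal P$. Hence a unique $\eta_\epsilon\in\mathcal P$ makes $\int\eta\tilde\sigma\dw=L(\eta)$ for all $\eta\in\mathcal P$, and $\eta_\epsilon\to0$ as $\epsilon\to0$. Thus $\tilde\sigma\ge0$ for small $\epsilon$. Its degree exceeds $d$ by at most a constant. By Lemma~\ref{lem:converse} and \eqref{eq:degree}, it comes from an admissible controller of order at most $d+N_0$. Let $\epsilon\to0$, and then let $t\to0$. The cost tends to $\pi\int w\sigma^2\dw$. \qed

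\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

In this appendix $\delta$ is a small positive number, and $c,C$ are positive constants independent of $N$ and $\delta$. Let $x_1,\dots,x_\kappa$ be the sign changes of $\lambda$. Then $w(x_i)>0$, since a zero of $w$ there would be at least double and $\lambda_+/w$ would not be integrable. Put
\[
\tau(x):=\pm\prod_{i=1}^\kappa\frac{x-x_i}{x+x_i},
\]
with the sign chosen so that $\tau\lambda\ge0$ on $[0,\infty)$. On that interval $|\tau|\le1$. Both halves of the proof use the function
\[
\Gamma(y):=\log\coth\frac{|y|}2=2\sum_{k\text{ odd}}\frac{e^{-k|y|}}k,\qquad\int\Gamma(y)\,dy=\frac{\pi^2}2 .
\]
For $t,a>0$ one has $\log|(t+a)/(t-a)|=\Gamma(\log t-\log a)$.

\subsection*{The lower bound}

For complex $a\ne0$ and $t>0$, the modulus of $\log|(t+a)/(t-a)|$ is at most $\Gamma(\log t-\log|a|)$. Summing over zeros and poles gives Newman's inequality: a nonzero complex rational function $G$ of degree $d$ satisfies
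\begin{equation}\label{eq:newman}
\int_0^\infty\Bigl|\log\Bigl|\frac{G(-t)}{G(t)}\Bigr|\Bigr|\frac{dt}t\le\pi^2d .
\end{equation}

Fix a small $t_0>0$. For $|t|\le t_0$, the equation $\tau(x)=t$ has $\kappa$ real solutions $x_i(t)$ near the points $x_i$. At these solutions $|\lambda|\asymp|t|$, $w\asymp1$, and $|x_i'(t)|\asymp1$.

Let $K$ be admissible of order at most $N$. Put $E=J(K)-J_*$ and $\phi=w\sigma_K/\lambda$. Then $\phi(x_i(t))\ge0\ge\phi(x_i(-t))$ for $t>0$. Let $\delta=t_0e^{-\ell}$, and for $\delta\le t\le t_0$ put
\[
v=(\delta/t)^3,\qquad\alpha_i=\frac{(1-\phi(x_i(t)))^2}v,\qquad\beta_i=\frac{|\phi(x_i(-t))|}v .
\]
Restricting the integrals in \eqref{eq:gap} to these points gives
\begin{equation}\label{eq:E}
E\ge c\,\delta^3\sum_i\int_\delta^{t_0}(\alpha_i+\beta_i)\frac{dt}t .
\end{equation}

By \eqref{eq:degree}, the rational function
\[
R:=\frac{1-\phi}{\phi+j(\delta/\tau)^3}
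\]
has degree at most $N+C$. At $x_i(-t)$ one has $|R|\ge1/(v(1+\beta_i))$. At $x_i(t)$ there are two cases. If $\phi\ge1/2$, then $|R|\le2\sqrt{v\alpha_i}$. Otherwise $\alpha_i>1/(4v)$, and $|R|\le1/v\le8\sqrt v\,\alpha_i^{3/2}$. In both cases $|R|\le8\sqrt v(1+\alpha_i)^{3/2}$. Therefore
\begin{equation}\label{eq:ratio}
\log\Bigl|\frac{R(x_i(-t))}{R(x_i(t))}\Bigr|\ge\frac92\log\frac t\delta-\log8-\frac32(\alpha_i+\beta_i).
\end{equation}

The $x_i(t)$ are the roots of a polynomial whose coefficients are affine in $t$. So the product over $i$ of a function of degree one, evaluated at $x_i(t)$, has degree at most one in $t$. Factoring $R$ into functions of degree one shows that $G(t):=\prod_iR(x_i(t))$ is rational of degree at most $N+C$. Sum \eqref{eq:ratio} over $i$ and integrate against $dt/t$ on $[\delta,t_0]$. By \eqref{eq:newman} and \eqref{eq:E},
\[
\pi^2(N+C)\ge\tfrac94\kappa\ell^2-C\ell-CE\delta^{-3}.
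\]
Choose $3\ell=2\pi\sqrt{N/\kappa}+C'$ with a sufficiently large constant $C'$. Then $E\ge c\sqrt N\,\delta^3$, which is the required lower bound.

\subsection*{The upper bound}

Now let $\delta=e^{-\ell}$ with $\ell$ large, and put $\chi(t)=\min\{1,\delta/|t|\}$.

\emph{Step 1.} This step is a form of Ganelius's lemma, proved here for completeness. Let $\nu=9/8$. There is a product $H(t)=\prod_k(t+t_k)/(t-t_k)$, with all $t_k>0$ and at most $\nu\ell^2/\pi^2+C\ell$ factors, such that
\begin{equation}\label{eq:H}
|H(-t)|=1/|H(t)|\le C\chi(t)^{\nu}\qquad(0<t\le1).
\end{equation}

Take $t_k=\delta e^{y_k}$, where $y_k=\pi\sqrt{k/\nu}$ for $0\le k\le\lceil\nu\ell^2/\pi^2\rceil$. Let $\ell'\ge\ell$ be the last $y_k$. For $t\le\delta$, \eqref{eq:H} holds because $|H(t)|\ge1$. So let $t=\delta e^y$ with $0\le y\le\ell$.

The function $\Gamma$ is convex on each side of zero. Hence, on an interval $[y_k,y_{k+1}]$ not containing $y$, the mean of the two end values of $\Gamma(y-\cdot)$ is at least its integral mean. On the interval containing $y$, the same holds up to an additive constant, because $\Gamma(u)=-\log|u|+O(1)$ for bounded $u$. For $u\in[y_k,y_{k+1}]$,
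\[
\frac1{y_{k+1}-y_k}=\frac{\nu(y_k+y_{k+1})}{\pi^2}\ge\frac{2\nu u}{\pi^2}-C .
\]
It follows that
\[
\sum_k\Gamma(y-y_k)\ge\frac{2\nu}{\pi^2}\int_0^{\ell'}u\,\Gamma(y-u)\,du-C\ge\nu y-C-(\ell'+1)\Gamma(\ell'-y).
\]
The last step uses $\int u\,\Gamma(y-u)\,du=\pi^2y/2$, the inequality $2\nu<\pi^2$, and $\Gamma(u+u')\le e^{-u'}\Gamma(u)$ for $u,u'>0$. Repeating the last node $\lceil\ell'+1\rceil$ more times removes the final term. This proves \eqref{eq:H}.

\emph{Step 2.} With $\zeta=1+t^2/\delta^2$, put
\[
\Theta(t):=\sum_{k=0}^{\lceil2\ell\rceil}\frac{e^{k/8}\zeta}{\zeta+e^k}.
\]
This function has degree $O(\ell)$. Splitting the sum at $e^k=\zeta$ shows that $\Theta\asymp\zeta^{1/8}\asymp\chi^{-1/4}$ on $[-1,1]$.

Since $\sigma_*$ has finite moments, all poles of $(1+x)^n\lambda/w$ in $[0,\infty]$ lie where $\tau<0$. Choose a fixed polynomial $q$, with all zeros in $[-1,0)$, such that $q(\tau)^2$ cancels these poles. Define
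\[
R(t):=c_0\,q(t)^2\,\frac t\delta\,\Theta(t)^{-7}H(t)^2 .
\]
On $[-1,1]$ one has $tR(t)\ge0$. By \eqref{eq:H}, for a sufficiently small constant $c_0>0$,
\[
|R(t)|\le\min\{\tfrac12,\ Cq(t)^2\chi(t)^3\}\quad(-1\le t\le0),\qquad R(t)\ge c\,\chi(t)^{-3/2}\quad(\delta\le t\le1).
\]
Hence
\[
\sigma_1:=\frac\lambda w\cdot\frac{R(\tau)}{1+R(\tau)}
\]
is nonnegative, and its degree is at most $9\kappa\ell^2/(4\pi^2)+C\ell$. It satisfies
\begin{equation}\label{eq:err}
(1+x)^n|\sigma_1-\sigma_*|\le
\begin{cases}C|\tau|\,\chi(\tau)^{3/2},&\tau\ge0,\\ C|\tau|\,\chi(\tau)^3,&\tau\le0.\end{cases}
\end{equation}

\emph{Step 3.} The zeros of $\tau$ are simple, so $|\tau|^{-1/2}$ is integrable against $d\omega/(1+x)$. By \eqref{eq:err}, $\int\eta(\sigma_1-\sigma_*)\dw=O(\delta^{3/2})$ for each $\eta\in\mathcal P$.

The forms $\int\eta\eta'(1+x)^{1-n}\sigma_1\dw$ on $\mathcal P$ converge to the positive definite form defined by $\sigma_*$. So there is $\eta_1\in\mathcal P$, with coefficients $O(\delta^{3/2})$, such that
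\[
\sigma:=\sigma_1\bigl(1+\eta_1(1+x)^{1-n}\bigr)\ge0
\]
has exactly the same moments on $\mathcal P$ as $\sigma_*$. With the masses of $\sigma_*$, it is a relaxed design.

Finally, $w\le C(1+x)^{2n-1}$ and $\lambda_-\le C|\tau|(1+x)^{n-1}$. Thus \eqref{eq:gap} and \eqref{eq:err} give
\[
\pi\int w\sigma^2\dw-J_*\le C\delta^3+C\int\tau^2\chi(\tau)^3\frac{d\omega}{1+x}\le C\ell\,\delta^3 .
\]
Choose $3\ell=2\pi\sqrt{N/\kappa}-C'$ with a sufficiently large constant $C'$. Then $\deg\sigma+N_0\le N$ for large $N$, and Lemma~\ref{lem:atoms} gives the upper bound. \qed

\end{document}
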